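\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\alg}{\textsc{Relearn} LQR}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

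\title{Semiglobal Stability Certificates for On-Policy Data-Driven LQR\\
Started from the Zero Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study \alg{}, the scheme of Sforni, Carnevale, Notarnicola and Notarstefano
that controls an unknown linear plant while taking one least squares step and
one policy gradient step per sample. Its known stability certificate is local:
the initial model must be close to the plant and the initial gain close to the
optimal one. We remove both requirements for noise-free controllable plants with
positive definite cost matrices and a sufficiently rich dither. Started from the
zero model and empty data filters, the unmodified scheme converges exponentially
to the optimal steady state from any compact set of plant states and gains,
stabilizing or not, if the stepsize is below a bound that depends on the plant
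and on the set. The same holds from any model whose segment to the plant has
constant controllability indices, if the initial gain stabilizes that model.
The key fact is that the LQR gradient flow keeps stabilizing a model that moves
within a feedback equivalence class, at any finite speed. We also find the exact
stepsize threshold for local exponential stability. Finally, with an added
restart rule and a positive definite initial data matrix, we obtain exponential
convergence from every plant state, model and gain, with no plant-dependent
tuning.
\end{abstract}

\section{Introduction}

An on-policy method for the Linear Quadratic Regulator (LQR) applies its current
gain to the plant and uses the resulting data to improve that gain. Plant,
estimator and optimizer then form one nonlinear system, whose stability does not
follow from that of its parts. Sforni, Carnevale, Notarnicola and
Notarstefano~\cite{sforni} proposed a scheme of this kind, called \alg{}, and
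proved by averaging that its optimal steady state is exponentially stable for
small stepsizes \cite[Theorem~3.3]{sforni}. Their result is local in both the
model and the gain. As they point out, this asks for more than the usual
assumption of a stabilizing initial gain.

Related certificates rely on other prior information. Policy gradient adaptive
control~\cite{pgac} and its regularized variant~\cite{bhole} also take one
gradient-type step per sample. They handle noise quantitatively, but start from
offline data and a stabilizing gain, and assume a lower bound on the
signal-to-noise ratio of the closed-loop data. Recursive least squares coupled
with policy iteration is analyzed in~\cite{song} in terms of excitation
properties of the data. In continuous time, \cite{borghesi} certifies the whole
loop without a stabilizing gain, given the input matrix, a matching condition
and a convex set containing the state matrix. Matched uncertainty is also
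assumed in~\cite{fisher}. The $\ell^2$ certificate of~\cite{bartos} allows
time-varying plants in a small known set and does not assert convergence to the
optimal gain.

Two older lines of work are close to our arguments. First, global convergence
of noise-free adaptive pole placement under external excitation is classical,
with a controller that is recomputed from the estimate and typically held
constant over intervals~\cite{anderson,elliott}. Second, a stabilizing gain can
be computed by solving discounted problems with increasing discount
factor~\cite{lamperski,perdomo,zhaofu}. In those methods each increase is chosen
small enough for the current gain to remain admissible. \alg{} has neither
mechanism. Its gain changes at every sample, and its model moves on the same
timescale as its gain, whatever the stability margin is.

Our main contribution is to show that \alg{} nevertheless needs neither an
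approximate model nor a stabilizing gain. We work in the setting
of~\cite{sforni}: a noise-free controllable plant, positive definite cost
matrices and a sufficiently rich dither. The results are as follows.
\begin{enumerate}[(i)]
\item For the unmodified scheme started from the zero model, the exponential
estimate of~\cite{sforni} holds on any compact set of plant states and gains,
provided that the data filters start empty or with a positive definite data
matrix, and that the stepsize is small enough for the plant and the set. The
zero model can be replaced by any model that the initial gain stabilizes and
whose segment to the plant has constant controllability indices
(Theorem~\ref{th:main}).
\item We give the exact stepsize threshold for local exponential stability
(Proposition~\ref{prop:local}). When the cost may be rescaled, we characterize
the initial models that the certificate covers (Proposition~\ref{prop:size}).
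\item We add a restart rule that uses only the current model and gain. With a
positive definite initial data matrix, it acts finitely often and gives
exponential convergence for every controllable plant, from every plant state,
model and gain, and for every initial stepsize in $(0,1]$
(Theorem~\ref{th:restart}).
\end{enumerate}
To our knowledge, these are the first certificates for a per-sample policy
gradient loop that need no stabilizing gain, no offline data, no structure on
the uncertainty and no hypothesis on the closed-loop data. Disturbances are
covered only below an unquantified level (Corollary~\ref{cor:iss}).

The proof rests on two observations. The first is an inequality that bounds the
sensitivity of the LQR cost along a feedback equivalence class in terms of the
cost and its policy gradient (Lemma~\ref{lem:key}). The second is that the
information collected at the start is never lost, so the estimator can be
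analyzed even while the actual closed loop is unstable. This replaces the
averaging argument of~\cite{sforni}, which needs a stable fast subsystem.

Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:results}
recalls the scheme and states the results, which are proved in
Section~\ref{sec:analysis}. Section~\ref{sec:example} works out an example.

\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product
and norm. Vertical concatenation is $\col(\cdot)$, the Moore--Penrose inverse is
$(\cdot)^\dagger$, and the spectral radius is $\varrho(\cdot)$. A pair
$(A,B)\in\R^{n\times n}\times\R^{n\times m}$ is identified with
$\theta=[A\;B]\T$ and called a model. The closed segment between two models is
$[\theta,\theta']$. The letter $C$ denotes a positive constant that may change
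from line to line.

\section{Preliminaries and Problem Setup}
\label{sec:prelim}

\subsection{Feedback Equivalence}
\label{sec:feedback}

The feedback group acts on models by
$(A,B)\mapsto(T(A+BU)T^{-1},TBV)$, where $T\in\R^{n\times n}$ and
$V\in\R^{m\times m}$ are invertible and $U\in\R^{m\times n}$. The differential
of this map at $(I_n,0,I_m)$ is the linear map
\begin{equation}\label{eq:L}
\cL_\theta(T,U,V):=\big[\,TA-AT+BU\quad TB+BV\,\big]\T .
\end{equation}
Let $r_j(\theta):=\rank[B\;AB\;\cdots\;A^{j-1}B]$ for $j=1,\dots,n$. These ranks
carry the same information as the controllability indices. We call $\theta$
\emph{generic} if $r_j(\theta)=\min\{jm,n\}$ for all $j$.

\begin{theorem}[Brunovsk\'y~\cite{brunovsky}]\label{th:brunovsky}
Let $\theta$ be controllable. Its orbit consists of all models with the same
ranks $r_1,\dots,r_n$. Moreover, there are $U_0\in\R^{m\times n}$ and a basis
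$\{b_{ij}: 1\le i\le\rank B,\ 1\le j\le k_i\}$ of $\R^n$ such that the vectors
$b_{i1}$ span the range of $B$ and $(A+BU_0)b_{ij}=b_{i,j+1}$, where
$b_{i,k_i+1}:=0$.
\end{theorem}

We also use the fact that the orbits of a smooth semialgebraic Lie group action
are embedded submanifolds \cite[Appendix~C]{helmke}. The tangent space at
$\theta$ to the orbit of $\theta$ is the range of $\cL_\theta$.

\subsection{On-Policy Data-Driven LQR: Problem Setup}

The plant and the cost are
\begin{equation}\label{eq:plant}
x_{t+1}=A_\star x_t+B_\star u_t,\qquad
\tfrac12\textstyle\sum_{t\ge0}\big(x_t\T Qx_t+u_t\T Ru_t\big).
\end{equation}

\begin{assumption}\label{ass:plant}
The model $\theta_\star=[A_\star\;B_\star]\T$ is unknown and controllable. The
matrices $Q$ and $R$ are known, symmetric and positive definite.
\end{assumption}

Let $K_\star$ be the optimal gain. The task is to learn $\theta_\star$ and
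$K_\star$ along a single trajectory driven by the current gain, and to certify
the stability of the whole loop.

\subsection{The LQR Cost as a Function of Gain and Model}

Let $\cD:=\{(K,\theta):A_K:=A+BK\text{ is Schur}\}$, an open set. For
$(K,\theta)\in\cD$, let $P$ and $W$ solve
\begin{equation}\label{eq:lyap}
P=Q+K\T RK+A_K\T PA_K,\qquad W=I_n+A_KWA_K\T .
\end{equation}
The cost and its gradient with respect to $K$ are~\cite{fazel,bu}
\[
J(K,\theta):=\tfrac12\Tr P,\qquad G(K,\theta):=(RK+B\T PA_K)W .
\]
Both are smooth on $\cD$. We set $J:=+\infty$ outside $\cD$. From
$2J=\Tr(QW)+\Tr(RKWK\T)$ and $W\ge I_n$ we get
\begin{equation}\label{eq:Jbounds}
1+\|K\|^2+\|P\|+\|W\|+\|KW\|+\|KWK\T\|\le c_0\,J(K,\theta),
\end{equation}
where $c_0$ depends only on $Q$ and $R$. We use two standard facts.
\begin{enumerate}[(F1)]
\item For a compact set $\Sigma$ of models and $c<\infty$, the set
$\{(K,\theta):\theta\in\Sigma,\ J(K,\theta)\le c\}$ is a compact subset of
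$\cD$. Indeed, $K$ and $W$ are bounded on it. At a limit point the second
equation in~\eqref{eq:lyap} holds with $W\ge I_n$, so $A_K$ is Schur.
\item For $(K,\theta)\in\cD$, we have $G(K,\theta)=0$ if and only if $K$ is the
optimal gain of $\theta$. Indeed, $G=0$ means
$K=-(R+B\T PB)^{-1}B\T PA$, and then $P$ is the stabilizing solution of the
Riccati equation.
\end{enumerate}
Let $P_\star,W_\star$ correspond to $(K_\star,\theta_\star)$ and put
$\Psi_\star:=R+B_\star\T P_\star B_\star$. At this point both $RK+B\T PA_K$ and
the derivative of $P$ in $K$ vanish. Hence the derivative of $G$ in $K$ is
$\Delta\mapsto\Psi_\star\Delta W_\star$, with matrix
$W_\star\otimes\Psi_\star>0$. Its largest eigenvalue is
$\ell_\star:=\ell(K_\star,\theta_\star)$, where
\[
\ell(K,\theta):=\|R+B\T PB\|\,\|W\| .
\]

\section{On-Policy LQR for Unknown Systems: Nonlocal Certificates}
\label{sec:results}

We first recall \alg{} from~\cite{sforni}. It has a forgetting factor
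$\lambda\in(0,1)$, fixed throughout, and a stepsize $\gamma>0$. With
$z_t:=\col(x_t,u_t)$, the closed loop is~\eqref{eq:plant} together with
\begin{subequations}\label{eq:alg}
\begin{align}
&\text{data collection:}&w_{t+1}&=Fw_t,\quad d_t=Ew_t,\quad u_t=K_tx_t+d_t,
\label{eq:data}\\
&\text{learning:}&H_{t+1}&=\lambda H_t+z_tz_t\T,\quad
S_{t+1}=\lambda S_t+z_tx_{t+1}\T,\label{eq:filters}\\
&&\theta_{t+1}&=\theta_t-\gamma H_t^\dagger(H_t\theta_t-S_t),\label{eq:theta}\\
&\text{optimization:}&K_{t+1}&=K_t-\gamma G(K_t,\theta_t).\label{eq:K}
\end{align}
\end{subequations}
A solution can be continued as long as $(K_t,\theta_t)\in\cD$. Thus the gain
must stabilize the current \emph{model}, but it need not stabilize the plant. We
fix $w_0$ and set $w_t:=F^tw_0$ and $d_t:=Ew_t$ for all integers $t$.

\begin{assumption}[Persistency of Excitation]\label{ass:dither}
The matrix $F$ is orthogonal. There are an integer $N>n$ and $\alpha>0$ such
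that, for all integers $t$,
\[
\textstyle\sum_{\tau=t}^{t+N-n-1}
\col(d_\tau,\dots,d_{\tau+n})\col(d_\tau,\dots,d_{\tau+n})\T\ge\alpha^2I .
\]
\end{assumption}

Every dither allowed by \cite[Assumption~3.1]{sforni} has this form. The
two-sided bound on $\sum w_\tau w_\tau\T$ assumed there bounds all positive and
negative powers of $F$, so $F$ is orthogonal in suitable coordinates. The rank
condition assumed there gives $\col(E,EF,\dots,EF^n)$ full row rank, and the
displayed bound follows for large $N$.

The steady state is that of~\cite{sforni}. Let $\Pi$ solve
$\Pi F=(A_\star+B_\star K_\star)\Pi+B_\star E$, and define
\[
z^{\rm ss}_t:=\col\big(\Pi w_t,\,K_\star\Pi w_t+d_t\big),\qquad
H^{\rm ss}_t:=\textstyle\sum_{j\ge1}\lambda^{j-1}
z^{\rm ss}_{t-j}(z^{\rm ss}_{t-j})\T .
\]
We measure the distance of the whole state from the steady state by
\[
\cE_t:=\|x_t-\Pi w_t\|+\|H_t-H_t^{\rm ss}\|+\|S_t-H^{\rm ss}_t\theta_\star\|
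+\|\theta_t-\theta_\star\|+\|K_t-K_\star\| .
\]
Convergence rates are expressed through
\[
\rho_\gamma:=\max\big\{\lambda,\ |1-\gamma|,\
\|I-\gamma W_\star\otimes\Psi_\star\|,\ \varrho(A_\star+B_\star K_\star)\big\}.
\]

A compact set $\cC$ of initial conditions $(x_0,H_0,S_0,\theta_0,K_0)$ is
\emph{admissible} if $(K_0,\theta_0)\in\cD$ on $\cC$ and one of the following
holds: $H_0=H_0\T>0$ throughout $\cC$, or $(H_0,S_0)=(0,0)$ throughout $\cC$.
Finally, consider the \emph{reduced system}
\begin{equation}\label{eq:flow}
\dot K=-G(K,\theta),\qquad\dot\theta=\theta_\star-\theta,\qquad(K,\theta)\in\cD .
\end{equation}
Let $\cR$ be the set of points of $\cD$ whose solution exists for all positive
times and converges to $(K_\star,\theta_\star)$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:plant} and~\ref{ass:dither} hold.
\begin{enumerate}[(i)]
\item The set $\cR$ is open and contains
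\begin{enumerate}[(a)]
\item the pair $(K_0,0)$, for every $K_0\in\R^{m\times n}$;
\item every $(K_0,\theta_0)\in\cD$ such that $r_1,\dots,r_n$ are constant on
$[\theta_0,\theta_\star]$.
\end{enumerate}
\item Let $\cC$ be an admissible set on which $(K_0,\theta_0)\in\cR$. There is
$\bar\gamma>0$ such that, for all $\gamma\in(0,\bar\gamma)$, we have
$\rho_\gamma<1$ and every solution of~\eqref{eq:alg} from $\cC$ exists for all
$t\ge0$. For each such $\gamma$ and each $\rho\in(\rho_\gamma,1)$ there is $C$
such that all these solutions satisfy
\begin{equation}\label{eq:exp}
\cE_t\le C\rho^t\cE_0\qquad\text{for all }t\ge0 .
\end{equation}
\item For an admissible initial condition with $(K_0,\theta_0)\notin\cR$, the
supremum of $J(K_t,\theta_t)$ along the solution tends to $+\infty$ as
$\gamma\to0$.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proof}. By (iii), $\cR$ is the largest
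region on which the scheme converges with a model cost that stays bounded as
$\gamma\to0$.

\begin{remark}
The result of~\cite{sforni} corresponds to a small neighborhood of the steady
state. By (a), the choice $\theta_0=0$, $H_0=0$, $S_0=0$ with any gain works for
every controllable plant, and only $\bar\gamma$, $C$ and the rate depend on the
plant. Case (b) includes matched errors of any size, namely
$(A_0,B_0)=(A_\star+B_\star U,\,B_\star(I+V))$ with $I+sV$ invertible for
$s\in[0,1]$. For $m=1$, case (b) asks only that the segment be controllable.
\end{remark}

Some bound on the stepsize is unavoidable. We call the steady state locally
exponentially stable if there are $C$ and $\rho<1$ such that
$\cE_t\le C\rho^{t-\tau}\cE_\tau$ for all $t\ge\tau$, whenever $\cE_\tau$ is
below a fixed positive level.

\begin{proposition}\label{prop:local}
Let Assumptions~\ref{ass:plant} and~\ref{ass:dither} hold. The steady state is
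locally exponentially stable if and only if
$\gamma<\gamma_\star:=2/\max\{1,\ell_\star\}$. In that case $\rho_\gamma<1$, and
every $\rho\in(\rho_\gamma,1)$ is a valid rate.
\end{proposition}

The next result describes the size of $\cR$. Replacing $(Q,R)$ by
$(\eta Q,\eta R)$ with $\eta>0$ leaves $K_\star$ unchanged and multiplies $G$ by
$\eta$. Let $\cR_\eta$ be the corresponding region.

\begin{proposition}\label{prop:size}
Let Assumption~\ref{ass:plant} hold.
\begin{enumerate}[(i)]
\item If $m$ does not divide $n$ and $\theta_\star$ is generic, then for almost
every $\theta_0$ all pairs $(K_0,\theta_0)\in\cD$ belong to $\cR$.
\item Let $(K_0,\theta_0)\in\cD$. If all models in $[\theta_0,\theta_\star]$ are
stabilizable, then $(K_0,\theta_0)\in\cR_\eta$ for all large $\eta$. Otherwise
$(K_0,\theta_0)\notin\cR_\eta$ for every $\eta$.
\item If $m\ge2$, the first alternative in (ii) holds for almost every
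$\theta_0$.
\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:iss}
Let $\cC,\gamma,\rho$ be as in Theorem~\ref{th:main}(ii), with $H_0>0$ on $\cC$.
There are $\bar v,C>0$ with the following property. If the plant is
$x_{t+1}=A_\star x_t+B_\star u_t+v_t$ with $\|v_t\|\le\bar v$, then all
solutions from $\cC$ exist for all $t\ge0$ and satisfy
$\cE_t\le C\rho^t\cE_0+C\max_{\tau<t}\|v_\tau\|$.
\end{corollary}

\paragraph*{Restart rule}
The point $(0,0)$ belongs to $\cR$ for every controllable plant, so the stepsize
can be found online. We use an Armijo test~\cite{armijo} and restarts in the
manner of expanding truncations~\cite{chen}. Before
executing~\eqref{eq:theta}--\eqref{eq:K} at time $t$, check that
$(K_t,\theta_t)\in\cD$ and that, with $G_t:=G(K_t,\theta_t)$,
\begin{subequations}\label{eq:tests}
\begin{align}
\gamma\max\{J(K_t,\theta_t),\,\ell(K_t,\theta_t)\}&\le1,\label{eq:test1}\\
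J(K_t-\gamma G_t,\theta_t)&\le J(K_t,\theta_t)-\tfrac\gamma2\|G_t\|_F^2 .
\label{eq:test2}
\end{align}
\end{subequations}
If a check fails, halve $\gamma$, set $(K_\tau,\theta_\tau)=(0,0)$ for
$t<\tau\le t+N+1$, and resume the checks and the updates at time $t+N+1$. The
plant and~\eqref{eq:data}--\eqref{eq:filters} run without interruption.

\begin{theorem}\label{th:restart}
Let Assumptions~\ref{ass:plant} and~\ref{ass:dither} hold. Run~\eqref{eq:alg}
with the restart rule from any $x_0,S_0,\theta_0,K_0$, any $H_0=H_0\T>0$ and any
stepsize in $(0,1]$. Then only finitely many restarts occur, the final stepsize
$\gamma$ satisfies $\gamma\le\gamma_\star/2$, and $\cE_t=O(\rho^t)$ for every
$\rho\in(\rho_\gamma,1)$.
\end{theorem}

The proof is given in Section~\ref{sec:restart}. After the last restart the loop
is exactly \alg{}, with a stepsize for which Proposition~\ref{prop:local}
certifies the steady state. The constant in $O(\rho^t)$ may depend on the
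initial condition.

\section{Stability Analysis}
\label{sec:analysis}

We first separate the pair $y:=(K,\theta)$ from the other states, then study the
reduced system, and then combine the two. Assumptions~\ref{ass:plant}
and~\ref{ass:dither} are in force. We write~\eqref{eq:flow} as $\dot y=f(y)$,
with time variable $s$, and set $y_\star:=(K_\star,\theta_\star)$.

The Jacobian of $f$ at $y_\star$ is block triangular with diagonal blocks
$-W_\star\otimes\Psi_\star$ and $-I$, so it is Hurwitz. A quadratic Lyapunov
function for it gives a norm $|\cdot|$ on pairs and constants $a,\bar r>0$ with
the following properties. The balls $\cB_r:=\{y:|y-y_\star|\le r\}$ with
$r\le\bar r$ lie in $\cR$ and are forward invariant for~\eqref{eq:flow}.
Moreover, for all small $\gamma$,
\begin{equation}\label{eq:contract}
|y+\gamma f(y)-y_\star|\le(1-a\gamma)\,|y-y_\star|\qquad\text{on }\cB_{\bar r}.
\end{equation}
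In particular, $\cR$ is open by continuous dependence on initial conditions.

\subsection{Closed-Loop Dynamics in Error Coordinates}

Define
\[
D_t:=S_t-H_t\theta_\star,\qquad
\Gamma_t:=\textstyle\sum_{\tau=0}^{t-1}\lambda^{-\tau-1}z_\tau z_\tau\T .
\]
Since $x_{t+1}\T=z_t\T\theta_\star$, the filters satisfy $D_t=\lambda^tD_0$ and
$H_t=\lambda^t(H_0+\Gamma_t)$. Hence $\tilde\theta_t:=\theta_t-\theta_\star$
obeys
\begin{equation}\label{eq:thetaerr}
\tilde\theta_{t+1}=(I-\gamma H_t^\dagger H_t)\tilde\theta_t+\gamma e_t,\qquad
e_t:=H_t^\dagger D_t=(H_0+\Gamma_t)^\dagger D_0 .
\end{equation}
Whenever $H_t$ is invertible, the updates~\eqref{eq:theta}--\eqref{eq:K} are
therefore a perturbed Euler step,
\begin{equation}\label{eq:euler}
y_{t+1}=y_t+\gamma\big(f(y_t)+p_t\big),
\end{equation}
with $p_t=(0,e_t)$. The plant state enters only through $\Gamma_t$, which is
nondecreasing in $t$. To bound $\Gamma_t$ from below we use a quantitative form
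of the fundamental lemma~\cite{willems}; see~\cite{coulson} for results of this
kind. Put $\beta:=\alpha/(2\sqrt{N(n+1)})$.

\begin{lemma}\label{lem:pe}
For every $\kappa\ge0$ there is $c>0$ with the following property. If
$\|K\|\le\kappa$ and a trajectory of~\eqref{eq:plant} satisfies
$\|u_t-Kx_t-d_t\|\le\beta$ at $N$ consecutive times, then the sum of $z_tz_t\T$
over these times is at least $cI$.
\end{lemma}

The proof is given in Appendix~\ref{app:pe}. With $K=K_\star$, the lemma shows
that $H^{\rm ss}_t$ is positive definite uniformly in $t$.

\begin{lemma}\label{lem:start}
Let $\cC$ be admissible and $\delta>0$. There are $t_0$ and $\gamma_0>0$ such
that, for $\gamma\le\gamma_0$, every solution from $\cC$ exists up to time $t_0$
and satisfies $|y_{t_0}-y_0|\le\delta$. For $t\ge t_0$, and as long as it
exists, it satisfies~\eqref{eq:euler} with $|p_t|\le\delta$.
\end{lemma}

\begin{proof}
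Take $c$ from Lemma~\ref{lem:pe} with $\kappa=\max_\cC\|K_0\|$. Fix an integer
$k$ and let $t_0:=k+N$. We have $\|H_t^\dagger H_t\|\le1$, and either
$\|e_t\|\le\|H_0^{-1}\|\|D_0\|$ or $e_t=0$. So the increments of $y_t$ are
$O(\gamma)$ while $y_t$ stays in a fixed compact neighborhood in $\cD$ of the
initial pairs. For small $\gamma$ it follows that $y_t-y_0=O(\gamma)$ and
$x_t=O(1)$ for $t\le t_0$, uniformly on $\cC$.

In particular, $|y_{t_0}-y_0|\le\delta$ and $\|(K_t-K_0)x_t\|\le\beta$ for
$t\le t_0$ when $\gamma$ is small. Lemma~\ref{lem:pe}, applied with $K=K_0$ to
the times $k,\dots,t_0-1$, gives $\Gamma_{t_0}\ge c\lambda^{-k}I$. By
monotonicity of $\Gamma_t$, for all $t\ge t_0$ the matrix $H_t$ is invertible
and $\|e_t\|\le\lambda^k\|D_0\|/c$. Since $c$ does not depend on $k$, we can
choose first $k$ large and then $\gamma_0$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
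Let $\tilde K:=K-K_\star$, $\tilde x:=x-\Pi w$ and $\tilde H:=H-H^{\rm ss}$. The
norm of $\xi:=(D,\tilde\theta,\tilde K,\tilde x,\tilde H)$ is equivalent to
$\cE$. The sequences $w_t$, $H_t^{\rm ss}$ and $(H_t^{\rm ss})^{-1}$ are
bounded. So, up to terms that are $O(\|\xi_t\|^2)$ uniformly in $t$, the closed
loop reads
\begin{align*}
D_{t+1}&=\lambda D_t,\\
\tilde\theta_{t+1}&=(1-\gamma)\tilde\theta_t+\gamma(H^{\rm ss}_t)^{-1}D_t,\\
\tilde K_{t+1}&=\tilde K_t-\gamma\Psi_\star\tilde K_tW_\star
-\gamma\,\partial_\theta G(y_\star)[\tilde\theta_t],\\
\tilde x_{t+1}&=(A_\star+B_\star K_\star)\tilde x_t+B_\star\tilde K_t\Pi w_t,\\
\tilde H_{t+1}&=\lambda\tilde H_t+\tilde z_t(z^{\rm ss}_t)\T
+z^{\rm ss}_t\tilde z_t\T,
\end{align*}
where $\tilde z_t:=\col(\tilde x_t,K_\star\tilde x_t+\tilde K_t\Pi w_t)$. This
system is block triangular with bounded off-diagonal blocks. Its diagonal blocks
are constant, and their largest spectral radius is $\rho_\gamma$. Also,
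$\rho_\gamma<1$ exactly when $\gamma<\gamma_\star$.

Let $\rho_\gamma<\rho<1$. On each block choose a norm in which the diagonal map
has norm below $\rho$, and add these norms with rapidly decreasing weights. In
the resulting norm $\|\cdot\|_\circ$, the linear part has norm at most some
$\rho'<\rho$ for all $t$. Hence there is $b>0$ such that
\begin{equation}\label{eq:localcontract}
\|\xi_t\|_\circ\le b\quad\Longrightarrow\quad
\|\xi_{t+1}\|_\circ\le\rho\|\xi_t\|_\circ .
\end{equation}

For the converse, take $H_0=H_0^{\rm ss}$ and $D_0=0$, so that
$\tilde\theta_t=(1-\gamma)^t\tilde\theta_0$. Exponential stability thus forces
$\gamma<2$. If also $\tilde\theta_0=0$, the gain follows the map
$K\mapsto K-\gamma G(K,\theta_\star)$. An exponentially stable fixed point of a
smooth map has a Schur Jacobian, which forces $\gamma\ell_\star<2$.
\end{proof}

\subsection{Reduced System Analysis}

Membership in $\cR$ reduces to a bound on the cost.

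\begin{lemma}\label{lem:bounded}
If $J$ is bounded along the maximal forward solution of~\eqref{eq:flow} from
$y_0\in\cD$, then $y_0\in\cR$.
\end{lemma}

\begin{proof}
We have $\theta(s)=\theta_\star+e^{-s}(\theta_0-\theta_\star)$. By (F1) the
solution stays in a compact subset of $\cD$, so it exists for all $s\ge0$, and
$\dot J\le-\|G\|_F^2+Ce^{-s}$. Thus $\|G\|_F^2$ is integrable along the
solution. It is also uniformly continuous in $s$, so $G\to0$. By (F2), the only
possible limit point is $y_\star$.
\end{proof}

The difficulty is that the sensitivity of $J$ to the model can be of order $J^2$
near the boundary of $\cD$, already for scalar plants. Gradient
dominance~\cite{fazel,bu} guarantees only a decrease of order $J$, which does
not exclude escape in finite time. The next lemma shows that, along a feedback
orbit, a large sensitivity comes with a large gradient.

\begin{lemma}\label{lem:key}
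Let $(K,\theta)\in\cD$ and $\vartheta=\cL_\theta(T,U,V)$. The derivative of $J$
with respect to the model in the direction $\vartheta$ is
\begin{equation}\label{eq:identity}
\partial_\theta J[\vartheta]=\langle G,\,U+VK+KT\rangle+\langle QW-P,\,T\rangle
-\langle RKW,\,U+VK\rangle .
\end{equation}
Consequently, with $\nu:=\|T\|+\|U\|+\|V\|$ and a constant $c_1$ that depends
only on $Q,R,n,m$,
\begin{equation}\label{eq:key}
|\partial_\theta J[\vartheta]|\le c_1\nu\big(\sqrt J\,\|G\|_F+J\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $Y:=U+VK+KT$ and $M:=PA_KW$. By~\eqref{eq:L}, the direction $\vartheta$
changes $A_K$ at the rate
\[
(TA-AT+BU)+(TB+BV)K=TA_K-A_KT+BY .
\]
Differentiating~\eqref{eq:lyap} shows that $M$ is the gradient of $J$ with
respect to $A_K$ when $Q+K\T RK$ is held fixed. Therefore
\[
\partial_\theta J[\vartheta]=\langle MA_K\T-A_K\T M,\,T\rangle
+\langle B\T M,\,Y\rangle .
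\]
By the definition of $G$ we have $B\T M=G-RKW$. By~\eqref{eq:lyap},
\[
MA_K\T-A_K\T M=P(W-I_n)-(P-Q-K\T RK)W=QW-P+K\T RKW .
\]
The terms $\langle K\T RKW,T\rangle$ and $-\langle RKW,KT\rangle$ cancel, which
gives~\eqref{eq:identity}. By~\eqref{eq:Jbounds}, $\|Y\|_F\le C\nu\sqrt J$.
Since $\langle RKW,VK\rangle=\langle RKWK\T,V\rangle$, the same bound shows that
the last two terms of~\eqref{eq:identity} are at most $C\nu J$ in absolute
value.
\end{proof}

Suppose now that $\dot K=-G(K,\theta)$ and that
$\dot\theta(s)=\cL_{\theta(s)}(T,U,V)$ for a triple of size at most $\nu(s)$.
Maximizing over $\|G\|_F$ gives
\begin{equation}\label{eq:gronwall}
\dot J\le-\|G\|_F^2+c_1\nu\big(\sqrt J\,\|G\|_F+J\big)
\le\big(c_1\nu+\tfrac14c_1^2\nu^2\big)J .
\end{equation}
The right-hand side is linear in $J$. Hence $J$ stays bounded whenever
$\nu+\nu^2$ is integrable, however large $\nu$ is.

\begin{proposition}\label{prop:region}
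The pairs listed in Theorem~\ref{th:main}(i) belong to $\cR$.
\end{proposition}

\begin{proof}
(a) Take $U_0$ and the basis from Theorem~\ref{th:brunovsky} for $\theta_\star$,
and define $T$ by $Tb_{ij}=j\,b_{ij}$. With $\hat A:=A_\star+B_\star U_0$ we
have $T\hat A-\hat AT=\hat A$ and $TB_\star=B_\star$. It follows that
$TA_\star-A_\star T=A_\star+B_\star U_0T$, that is,
\[
\cL_{\theta_\star}(T,-U_0T,0)=\theta_\star .
\]
Since $\cL_\theta$ is linear in $\theta$, the identity
$\cL_\theta(T,-U_0T,0)=\theta$ holds for every multiple $\theta$ of
$\theta_\star$.

Every gain stabilizes the zero model, so the solution from $(K_0,0)$ exists on
some interval $[0,s_0]$ with $s_0>0$. Along it,
$\theta(s)=(1-e^{-s})\theta_\star$, and so $\dot\theta=\theta/(e^s-1)$ for
$s>0$. Thus~\eqref{eq:gronwall} holds with $\nu(s)=C/(e^s-1)$, and $\nu+\nu^2$
is integrable on $[s_0,\infty)$. So $J$ is bounded and Lemma~\ref{lem:bounded}
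applies.

(b) By Theorem~\ref{th:brunovsky}, the segment lies in the orbit of
$\theta_\star$, which is an embedded submanifold. Hence $\theta_\star-\theta_0$
lies in the range of $\cL_\theta$ at every point $\theta$ of the segment. The
rank of $\cL_\theta$ is the dimension of the orbit, so $\cL_\theta^\dagger$ is
continuous, and thus bounded, on the segment. Since
$\dot\theta=e^{-s}(\theta_\star-\theta_0)$, inequality~\eqref{eq:gronwall} holds
with $\nu(s)=Ce^{-s}$. Lemma~\ref{lem:bounded} applies again.
\end{proof}

\begin{remark}
The cost $J(K,c\,\theta_\star)$ is the cost of the true plant with discount
factor $c^2$. From the zero model, the estimator therefore carries out the
discount homotopy of~\cite{lamperski,perdomo,zhaofu} by itself.
By~\eqref{eq:gronwall}, the gradient flow follows this homotopy even though the
schedule is not adapted to the gain.
\end{remark}

The proof of Proposition~\ref{prop:size} is given in Appendix~\ref{app:size}. We
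now pass from the flow to the recursion~\eqref{eq:euler}. Let $y(\cdot)$
solve~\eqref{eq:flow} on $[0,s_1]$ with values in a compact subset of $\cD$, and
let $y_t$ satisfy~\eqref{eq:euler} with $|y_0-y(0)|\le\delta$ and
$|p_t|\le\delta$. While $\Delta_t:=|y_t-y(\gamma t)|$ is small, it satisfies
$\Delta_{t+1}\le(1+C\gamma)\Delta_t+C\gamma(\gamma+\delta)$. By induction, for
small $\gamma+\delta$,
\begin{equation}\label{eq:close}
|y_t-y(\gamma t)|\le C(\gamma+\delta)\qquad\text{whenever }\gamma t\le s_1 .
\end{equation}
The constants depend only on the compact set and on $s_1$.

\begin{lemma}\label{lem:euler}
Let $\cY\subset\cR$ be compact and $r\in(0,\bar r]$. There are a compact set
$\cK\subset\cD$ and $\delta,\gamma_1,\bar s>0$ with the following property. If
$\gamma\le\gamma_1$, then every sequence that starts within $\delta$ of $\cY$
and satisfies~\eqref{eq:euler} with $|p_t|\le\delta$ stays in $\cK$, and lies in
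$\cB_r$ for $t\ge\bar s/\gamma$.
\end{lemma}

\begin{proof}
By continuous dependence, compactness of $\cY$ and invariance of $\cB_{r/2}$,
there is $\bar s$ such that all solutions of~\eqref{eq:flow} from $\cY$ lie in
$\cB_{r/2}$ for $s\ge\bar s$. Their arcs over $[0,\bar s+1]$ form a compact
subset of $\cD$. Let $\cK\subset\cD$ be a compact neighborhood of this set that
contains $\cB_r$. For small $\gamma$ and $\delta$, \eqref{eq:close} keeps the
sequence in $\cK$ up to time $\lceil\bar s/\gamma\rceil$ and places it in
$\cB_r$ at that time. If $\delta\le ar$, then~\eqref{eq:contract} keeps it
there.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

We have seen that $\cR$ is open, so item (i) follows from
Proposition~\ref{prop:region}.

\paragraph*{Item (ii)}
For all $K$ in a small neighborhood of $K_\star$, the matrices
$A_\star+B_\star K$ are uniform contractions in the norm defined by $P_\star$.
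So there is $X>0$ with the following property. If $K_t$ stays in that
neighborhood from some time on, then $\|x_t\|\le X$ after a delay that depends
only on a bound for the state at that time. Choose $r\le\bar r$ so that, on
$\cB_r$, the gain lies in this neighborhood and $\|K-K_\star\|X\le\beta$.

Apply Lemma~\ref{lem:euler} with this $r$ and with $\cY$ the set of initial
pairs of $\cC$. Then apply Lemma~\ref{lem:start} with the resulting $\delta$.
Choose $\bar\gamma\le\min\{\gamma_0,\gamma_1,\gamma_\star\}$ so
that~\eqref{eq:contract} holds, and fix $\gamma<\bar\gamma$. All times and
bounds below are uniform over $\cC$.

By the two lemmas, every solution exists for all $t$, the pair $y_t$ is bounded,
and $y_t\in\cB_r$ for $t\ge t_1:=t_0+\lceil\bar s/\gamma\rceil$. Since the gains
are bounded, the states $x_t,H_t,S_t$ are bounded on every finite horizon. Hence
there is $t_2\ge t_1$ such that $\|x_t\|\le X$ and
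$\|(K_t-K_\star)x_t\|\le\beta$ for $t\ge t_2$.

Lemma~\ref{lem:pe} with $K=K_\star$ now gives $H_t\ge c\lambda^{N-1}I$ for
$t\ge t_2+N$. For these $t$ we have $|p_t|\le C\lambda^t$
by~\eqref{eq:thetaerr}, and~\eqref{eq:contract} yields
\[
|y_{t+1}-y_\star|\le(1-a\gamma)|y_t-y_\star|+C\gamma\lambda^t .
\]
So $y_t\to y_\star$ uniformly. The remaining errors satisfy $D_t=\lambda^tD_0$
and
\begin{equation}\label{eq:rest}
\begin{aligned}
\tilde x_{t+1}&=(A_\star+B_\star K_\star)\tilde x_t+B_\star\tilde K_tx_t,\\
\tilde H_{t+1}&=\lambda\tilde H_t+z_tz_t\T-z_t^{\rm ss}(z_t^{\rm ss})\T .
\end{aligned}
\end{equation}
Hence $\tilde x_t$, and then $\tilde H_t$, tend to zero uniformly. There is
therefore a time $t_3$ at which all solutions satisfy
$\|\xi_{t_3}\|_\circ\le b/2$, with $b$ as in~\eqref{eq:localcontract}.

If $\|\xi_0\|_\circ\le b$, then~\eqref{eq:exp} follows
from~\eqref{eq:localcontract}. Otherwise $\cE_0$ is bounded away from zero,
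and~\eqref{eq:exp} follows from the uniform bound on $[0,t_3]$ and
from~\eqref{eq:localcontract} after $t_3$.

\paragraph*{Item (iii)}
Let $c>0$. By Lemma~\ref{lem:bounded}, the solution of~\eqref{eq:flow} from
$(K_0,\theta_0)$ satisfies $J(y(s_1))>c$ at some time $s_1$ of its interval of
existence. Apply Lemma~\ref{lem:start} with a small $\delta$, and
then~\eqref{eq:close} from time $t_0$ on. For all small $\gamma$, the iterate at
time $t_0+\lfloor s_1/\gamma\rfloor$ is so close to $y(s_1)$ that its cost
exceeds $c$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:iss}]
The closed-loop map is smooth in the state and in $v$ on the set where $H>0$ and
$y\in\cD$. The undisturbed solutions from $\cC$ stay in a compact subset of this
set up to time $t_3$. So, for small $\bar v$ and $t\le t_3$, the disturbed
solutions exist and differ from the undisturbed ones by at most
$C\max_{\tau<t}\|v_\tau\|$. In particular, $\|\xi_{t_3}\|_\circ\le b$. On this
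ball, \eqref{eq:localcontract} becomes
$\|\xi_{t+1}\|_\circ\le\rho\|\xi_t\|_\circ+C\|v_t\|$. The ball is invariant if
$C\bar v\le(1-\rho)b$, and iterating gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{th:restart}}
\label{sec:restart}

Since $H_0>0$, we have $H_t>0$ for all $t$. The formulas for $D_t$, $H_t$ and
$e_t$ are not affected by restarts.

\paragraph*{The restarts stop}
Apply Lemma~\ref{lem:euler} with $\cY=\{(0,0)\}$, which lies in $\cR$ by
Theorem~\ref{th:main}(i). By compactness and Taylor's formula, both
tests~\eqref{eq:tests} hold at every point of $\cK$ when $\gamma$ is small.

Suppose that there are infinitely many restarts, so that $\gamma\to0$. After a
restart at time $t$ the gain is zero at the times $t+1,\dots,t+N$.
Lemma~\ref{lem:pe} with $K=0$ gives $\Gamma_{t+N+1}\ge c\lambda^{-t}I$. For a
late enough restart, then, $|p_\tau|\le\delta$ for all $\tau\ge t+N+1$. The
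updates resume from $(0,0)$, so the iterates stay in $\cK$ and no test fails
again. This is a contradiction.

From some time on, therefore, \eqref{eq:alg} runs with a constant $\gamma\le1$
and all tests are passed. We consider only these times.

\paragraph*{The model and the gain converge}
We use the monotonicity of the least squares covariance, as is customary in
adaptive control (see, e.g.,~\cite{lozano}). The matrices $(H_0+\Gamma_t)^{-1}$
are nonincreasing, so they converge to some $\Xi\ge0$. Taking traces shows that
their increments are summable in norm. Hence $e_t\to\Xi D_0$ with summable
increments. Since $\tilde\theta_{t+1}=(1-\gamma)\tilde\theta_t+\gamma e_t$, we
get
\[
\theta_t\to\theta_\infty:=\theta_\star+\Xi D_0,\qquad
\textstyle\sum_t\|\theta_{t+1}-\theta_t\|<\infty .
\]
By~\eqref{eq:tests} and (F1), the points $(K_t,\theta_t)$ and
$(K_{t+1},\theta_t)$ lie in a compact subset of $\cD$, on which $J$ is
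Lipschitz. Then~\eqref{eq:test2} gives
\[
J(K_{t+1},\theta_{t+1})\le J(K_t,\theta_t)-\tfrac\gamma2\|G_t\|_F^2
+C\|\theta_{t+1}-\theta_t\| .
\]
So $G_t\to0$. By (F2), $K_t$ converges to the optimal gain $K_\infty$ of
$\theta_\infty=[A_\infty\;B_\infty]\T$, and $A_\infty+B_\infty K_\infty$ is
Schur.

\paragraph*{The limit is correct}
From $\Xi\le(H_0+\Gamma_t)^{-1}$ we get $\Xi(H_0+\Gamma_t)\Xi\le\Xi$. Taking
traces gives $\sum_\tau\lambda^{-\tau-1}\|\Xi z_\tau\|^2\le\Tr\Xi$, so
$\Xi z_t\to0$. The plant equation can be written as
\[
x_{t+1}=(A_\infty+B_\infty K_t)x_t+B_\infty d_t-D_0\T\Xi z_t .
\]
Its matrix converges to a Schur matrix and its input is bounded, so $x_t$ is
bounded. Thus $(K_t-K_\infty)x_t\to0$, and Lemma~\ref{lem:pe} applies with
$K=K_\infty$ on every late window. The smallest eigenvalue of $\Gamma_t$
therefore tends to infinity, so $\Xi=0$ and $y_t\to y_\star$.

By~\eqref{eq:rest}, $\cE_t\to0$. Passing to the limit in~\eqref{eq:test1} gives
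$\gamma\ell_\star\le1$, and so $\gamma\le\gamma_\star/2$. The rate now follows
from Proposition~\ref{prop:local}. \qed

\section{An Analytical Example}
\label{sec:example}

Let $n=m=1$, $(A_\star,B_\star)=(2,1)$ and $Q=R=1$. Then $P_\star=2+\sqrt5$ and
$K_\star=-(1+\sqrt5)/2$, which gives $\ell_\star\approx6.13$ and
$\gamma_\star\approx0.326$.

Start from $K_0=0$, $\theta_0=0$ and empty filters. The initial closed loop is
unstable, and Theorem~\ref{th:main} gives exponential convergence for small
$\gamma$. The transient can be large. The increments of $y_t$ are $O(\gamma)$
near $(0,0)$, so $|K_t|\le1/2$ for $t\le c/\gamma$ with some $c>0$. With
$\bar d:=\sup_t|d_t|$, during this time
\[
|x_t|-2\bar d\ge(3/2)^t\,(|x_0|-2\bar d).
\]
Hence the constant in~\eqref{eq:exp} cannot in general be independent of
$\gamma$.

Start instead from the model $(A_0,B_0)=(2,-1)$ and the gain $K_0=2$, which
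stabilizes it. The segment to the plant contains the unstabilizable model
$(2,0)$, and the segment from any nearby model also contains an unstabilizable
one. By Proposition~\ref{prop:size}(ii), an open set of initial pairs lies
outside every $\cR_\eta$. So the restrictions on $m$ in
Proposition~\ref{prop:size}(i) and (iii) cannot simply be dropped.

\section{Conclusions}

For noise-free controllable plants and a sufficiently rich dither, we extended
the local certificate of \alg{} to arbitrary compact sets of states and gains,
provided that the scheme starts from the zero model with admissible filters and
a small enough stepsize. A restart rule removes the dependence of the stepsize
on the plant and gives exponential convergence from every state, model and gain.
Two questions remain open here. One is whether almost every initial model is
covered without rescaling the cost when $m\ge2$ divides $n$. The other is to
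find explicit bounds for $\bar\gamma$ and for the tolerated disturbance level.

\appendix

\section{Proof of Lemma~\ref{lem:pe}}
\label{app:pe}

Put $\hat d_t:=u_t-Kx_t$ and $A_K:=A_\star+B_\star K$, so that
$x_{t+1}=A_Kx_t+B_\star\hat d_t$. Let $\sum_{i=0}^na_i\zeta^i$, with $a_n=1$, be
the characteristic polynomial of $A_K$, and let
$M_l:=\sum_{i=l+1}^na_iA_K^{i-1-l}$. If $t$ and $t+n$ both lie in the window,
the Cayley--Hamilton theorem gives
\[
\sum_{i=0}^na_iz_{t+i}=\Phi_K\col(\hat d_t,\dots,\hat d_{t+n}),\qquad
\Phi_K:=\begin{bmatrix}I&0\\K&I\end{bmatrix}
\begin{bmatrix}M_0B_\star&\cdots&M_{n-1}B_\star&0\\
a_0I&\cdots&a_{n-1}I&I\end{bmatrix}.
\]
Each $M_l$ is a monic polynomial of degree $n-1-l$ in $A_K$, and $(A_K,B_\star)$
is controllable. Hence $\Phi_K$ has full row rank. By continuity, its smallest
singular value is at least some $\varphi>0$ for all $\|K\|\le\kappa$.

Collect the $N-n$ identities as $Z\Lambda_K=\Phi_K\hat D$. Here $Z$ has the $N$
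columns $z_t$, the matrix $\Lambda_K$ is banded with entries $a_i$, and $\hat D$
is the block Hankel matrix of $\hat d$. The latter differs from the block Hankel
matrix of $d$ by at most $\beta\sqrt{N(n+1)}=\alpha/2$ in norm. By
Assumption~\ref{ass:dither}, every unit vector $\mu$ satisfies
\[
\|\mu\T Z\|\,\|\Lambda_K\|\ge\|\mu\T\Phi_K\hat D\|\ge\varphi\alpha/2 .
\]
Since $\|\Lambda_K\|$ is bounded for $\|K\|\le\kappa$, the claim follows. \qed

\section{Proof of Proposition~\ref{prop:size}}
\label{app:size}

\paragraph*{Item (ii)}
If $(K_0,\theta_0)\in\cR_\eta$, the solution of the reduced system stays in
$\cD$, and its model visits every point of the segment except possibly
$\theta_\star$. So the whole segment is stabilizable.

Conversely, suppose that the segment is stabilizable. A gain that stabilizes one
model has bounded cost on a neighborhood of that model. By compactness, the
optimal cost is bounded on the segment. Let $J$ and $G$ refer to the unscaled
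cost, and choose $c$ larger than this bound and than $J(K_0,\theta_0)$. By (F1)
and (F2), the set
$\{(K,\theta):\theta\in[\theta_0,\theta_\star],\ J(K,\theta)=c\}$ is compact and
$\|G\|_F\ge g$ on it for some $g>0$. On this set the scaled flow
$\dot K=-\eta G$ satisfies $\dot J\le-\eta g^2+C$, with $C$ independent of
$\eta$. For large $\eta$ this is negative, so $J$ never reaches $c$.
Lemma~\ref{lem:bounded}, applied to the scaled cost, concludes the argument.

\paragraph*{Items (i) and (iii)}
In both cases $m\ge2$. Let $q_1,q_2,\dots$ be the columns of
$[B\;AB\;A^2B\;\cdots]$, so that $q_{j+m}=Aq_j$. On the open set where
$q_1,\dots,q_{i-1}$ are independent, the map
$\theta\mapsto(q_1,\dots,q_{i+m-1})$ is a submersion. Indeed, the variations of
$q_1,\dots,q_m$ are free. For $j\le i-1$ we have
$\delta q_{j+m}=(\delta A)q_j+A\,\delta q_j$, and the vectors $(\delta A)q_j$
can be assigned freely.

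Let $\cN$ be the union of the following sets of models:
\begin{itemize}
\item for each $i\le n-1$, those for which $q_1,\dots,q_{i-1}$ are independent
and $q_i$ lies in their span;
\item those for which $q_1,\dots,q_{n-1}$ are independent and both $q_n$ and
$q_{n+1}$ lie in their span.
\end{itemize}
By the submersion property these are submanifolds, of codimension $n-i+1\ge2$
and $2$, respectively. Outside $\cN$, the vectors $q_1,\dots,q_{n-1}$ are
independent and $q_1,\dots,q_{n+1}$ span $\R^n$. So every model outside $\cN$ is
controllable. It is also generic if $m$ does not divide $n$, because then each
$jm$ is either at most $n-1$ or at least $n+1$.

The cone $\{\theta_\star+c(\theta-\theta_\star):\theta\in\cN,\ c\in\R\}$ is a
finite union of smooth images of manifolds of dimension less than $n(n+m)$, so
it has measure zero. For $\theta_0$ outside this cone, no point of
$[\theta_0,\theta_\star]$ other than $\theta_\star$ lies in $\cN$. Since
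$\theta_\star$ is controllable, this proves (iii). Under the hypotheses of (i)
the whole segment is generic, and Proposition~\ref{prop:region} applies. \qed

\end{document}
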